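# Learning Randomly Perturbed Rational Functions from Aligned Examples under Any Fixed Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rational functions are the word transformations computed by deterministic transducers with look-ahead. Under cryptographic assumptions, they cannot be learned efficiently from random examples in the worst case. We show that they can be learned in quasi-polynomial time once the output of every rule is perturbed independently with constant probability. The transitions and the input distribution are arbitrary, but must be fixed before the perturbation, and the examples must be aligned. Under the same assumptions, the result fails without alignment, for distributions that depend on the perturbation, and for trees.

## 1 Introduction

The classical learning algorithms for transducers are analyzed in Gold's model. They identify the target as soon as the data contains a characteristic sample. Such algorithms exist for deterministic string transducers [14] and for deterministic top-down tree transducers [12]. Boiret, Lemay and Niehren [4] gave one for deterministic string transducers with look-ahead, and thus for all rational functions, given an automaton for the domain. These results promise nothing for data that lacks a characteristic sample, and naturally occurring data may never contain one.

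Valiant's model [19] asks instead for a small error from examples drawn from an unknown distribution. In this model even finite automata are cryptographically hard to learn [11]. Freund, Kearns, Ron, Rubinfeld, Schapire and Sellie [10] proposed a way out, following Trakhtenbrot and Barzdin [18]: an adversary chooses the transitions, while the labels are random or semi-random. They learn such automata in polynomial time, provided that the automaton is deterministic and that the input is a random or semi-random walk. Sharan, Kakade, Liang and Valiant [16] learn hidden Markov models with random outputs, provided that the chain is sparse, well conditioned, and has little mass on short cycles. Another line of work draws the whole automaton at random [1,6].

We ask whether a little randomness in the outputs suffices for learning with look-ahead, with no assumption on the transitions and no randomness required of the input letters. We give a positive answer. As in smoothed analysis [17], an adversary chooses a transducer with look-ahead, or any unambiguous transducer, together with a distribution on its domain. The output of each rule is then perturbed once, independently and with constant probability. We learn the resulting function in quasi-polynomial time from aligned examples, which show the output produced at each input position. The learner uses no queries, no characteristic sample and no domain automaton. Its hypothesis is a program, not a transducer. The time is polynomial for fixed alphabets if the transducer is letter-to-letter and has no short cycles.

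The main difficulty comes from the look-ahead. An output letter may depend on the whole remaining input. A wrong output may follow a run that fails only much later, so it does not reveal where the hypothesis is at fault. Correct outputs can be described by requiring that every suitable factor has *some* run, but this is a conjunction of disjunctions, a type of condition for which no general efficient learner is known. We show that local patterns which predict the data well, even by accident, confine the hidden run to a few possible places on most examples. By unambiguity, the disjunctions then become polynomials of small degree.

We use four known tools: the halving algorithm [13], the deletion method of Rödl and Ruciński [15], Collins's structured perceptron [7], and Occam's razor [3]. The observation that random labels separate runs which never meet also underlies [10,16,18].

*Outline.* Section 2 presents the model. In Section 3 we cut output words into phases, and in Section 4 we locate the hidden run inside a phase. Section 5 gives the learning algorithm, and Section 6 proves the main theorem. Section 7 shows that several assumptions cannot be dropped, and that the extension to tree transducers proposed in [4] is cryptographically hard in our model.

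## 2 Rational Functions with Random Outputs

Let $\Sigma$ and $\Delta$ be finite input and output alphabets. Input words are nonempty. We write $u[t]$ for the letter of $u$ at position $t$, and $u[I]$ for its factor on an interval $I$.

We separate the control of a transducer from its outputs. A *skeleton* is a finite directed graph whose vertices are called *rules*. Each rule reads a letter of $\Sigma$, and there are two distinguished sets of rules, $init$ and $fin$. A *run* on a word is a path whose rules read its letters in order. A run may start and end anywhere. It is *accepting* if it starts in $init$ and ends in $fin$. We require that every word has at most one accepting run, and that every rule lies on some accepting run. This has the following consequence.

**(U)** *Let $X$ be $init$ or a singleton, and let $X'$ be $fin$ or a singleton. Every word has at most one run from $X$ to $X'$.*

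Indeed, two such runs would extend to two accepting runs on a common word.

A *labelling* $\omega$ maps rules to $\Delta$, and the output of a run is its sequence of labels. A labelled skeleton defines the partial function $\tau$ that maps a word to the output of its accepting run. The domain of $\tau$ does not depend on $\omega$.

An unambiguous transducer yields a skeleton: keep the useful rules, and join $e$ to $e'$ if $e'$ starts in the state where $e$ ends. So does a deterministic transducer with look-ahead in the sense of [4]. Its rules read letters annotated by a right-to-left automaton, and we additionally require that the annotations follow the run of this automaton.

Labelled skeletons define exactly the length-preserving rational functions on nonempty words [8]. If labels may be words and inputs carry an end marker, they define all rational functions [9]. An *aligned* example then lists the word output at each position, as in the origin semantics of [5]. We work with letters as labels until Corollary 1.

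**Definition 1.** *Let $0<\sigma\le 1/2$. A random labelling is $\sigma$-random if the labels of the rules are independent and $\Pr[\omega(e)=b]\le 1-\sigma$ for all rules $e$ and labels $b$.*

*Example 1.* Take any labelling with $\#\Delta\ge2$, and replace each label with probability $2\sigma$ by a uniform letter. The result is $\sigma$-random. Alternatively, pair each label with a fair coin. This is $1/2$-random and keeps the original function as a projection. In both cases the coins are tossed once per rule, not once per example.

The learner knows $\Sigma$, $\Delta$, $\sigma$ and a number $N\ge5$. This number bounds $\#\Sigma$, $\#\Delta$, the number of rules and the length of the inputs. We assume that rules are named by numbers in $[1,N]$. The learner receives a sample $S=((u_i,w_i))_{1\le i\le m}$ with $w_i=\tau(u_i)$. It aims at error $1/N$ with confidence $1-1/N$; better guarantees are obtained by increasing $N$.

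With $\lambda=\lceil\log_2N\rceil$, we fix the parameters
$$k=\lceil 40\lambda/\sigma\rceil,\qquad K=\lceil 2k/\sigma\rceil,\qquad M=2K^2+1,$$
$$H=\lceil 2(M+1)/\sigma\rceil,\qquad r=H^2,\qquad s=Mkr .$$
All of them are polynomial in $\lambda/\sigma$. Note that
$$(1-\sigma)^{k/2}\le N^{-20}\qquad\text{and}\qquad e^{-\sigma H/8}\le e^{-\sigma K/8}\le N^{-20}.\tag{1}$$

## 3 Cutting Outputs into Phases

A run may spend a long time among a few rules, and it meets no new randomness while doing so. Factors should therefore be measured by the number of distinct rules that they use. The learner cannot see this number. We construct a visible factorization that controls it.

A *$j$-fragment* $f$ consists of:

- an interval $I_f\subseteq[1,N]$;
- a directed graph on at most $j$ vertices from $[1,N]$, each with an input letter and an output letter;
- a first and a last vertex of this graph.

The value $f(u)$ is defined if $I_f\subseteq[1,|u|]$, the graph has exactly one path from the first to the last vertex that reads $u[I_f]$, and this path visits all vertices. In that case $f(u)$ is the output of the path. It can be computed in polynomial time.

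These notions do not depend on the target. We call a fragment *genuine* if its graph is an induced subgraph of the target labelled skeleton.

**Lemma 1.** *For $j\ge k$ there are at most $2^{2j^2}$ $j$-fragments. The output of any run on $u[I]$ with at most $j$ distinct rules equals $f(u)$ for a genuine $j$-fragment $f$ with interval $I$ and the same end points. Distinct genuine fragments defined on $u$ with the same interval have distinct paths. At most $N^4$ genuine fragments are defined on $u$.*

*Proof.* The number of fragments is at most $N^4(N^3+1)^j2^{j^2}\le2^{2j^2}$, since $j\ge8\lambda$. Given a run, take the subgraph induced by its rules. The path is unique by (U). Conversely, a genuine fragment defined on $u$ is determined by its interval and its path, since the path visits all its vertices. By (U), the path is determined by the interval and the two end points. □

Fix an input $u$ and a position $a$. Let $Y$ be the set of all values $f(u)$ of $K$-fragments whose interval starts at $a$. For $x\in\Delta^*$, let $\nu(x)$ be the number of words in $Y$ with prefix $x$. The *guess* after $x$ is the least letter $b$ that maximizes $\nu(xb)$. This is the prediction of the halving algorithm.

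**Definition 2.** *A nonempty word $y$, placed on an interval $[a,a']\subseteq[1,|u|]$, is a phase for $u$ if $\nu(x)>0$ for all its proper prefixes $x$, and either $\nu(y)=0$ or $a'=|u|$. It is last if $a'=|u|$, and inner otherwise. Its surprises are the pairs $(t,b)$ such that $y$ has the letter $b$ at position $t$, and $b$ differs from the guess after the preceding letters of $y$.*

Every $w\in\Delta^{|u|}$ factors uniquely into phases, which we call the phases of $(u,w)$. At each starting position one takes the shortest prefix $y$ of the remainder with $\nu(y)=0$, or the whole remainder if there is none.

**Lemma 2.** *A phase has at most $M$ surprises. If $y$ is an inner phase for $u$ on the interval $I$, then every run on $u[I]$ with output $y$ uses more than $K$ distinct rules.*

*Proof.* Each surprise divides $\nu$ by at least two. Initially $\nu\le2^{2K^2}$, and before the last letter $\nu\ge1$. This gives the first claim. A run with at most $K$ distinct rules would give $y\in Y$ by Lemma 1, whereas $\nu(y)=0$. □

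**Definition 3.** *A word $u$ in the domain is generic for $\omega$ if:*

*(a) any two runs on the same factor $u[I]$ that have the same output, and one of which uses at least $k$ distinct rules, use the same rule at some position;*

*(b) in each phase of $(u,\tau(u))$, the accepting run uses fewer than $H$ distinct rules;*

*(c) in each inner phase of $(u,\tau(u))$, the accepting run uses at least $k$ distinct rules at positions of surprises.*

**Lemma 3.** *For a $\sigma$-random labelling, each word of the domain of length at most $N$ is generic with probability at least $1-N^{-13}$.*

*Proof.* For (a), consider runs $e_1\dots e_n$ and $e'_1\dots e'_n$ on the same factor, with $e_t\ne e'_t$ for all $t$ and with at least $k$ distinct rules in one of them. The edges $\{e_t,e'_t\}$ form a graph on at least $k$ vertices, each of whose components has at least two vertices. If the outputs are equal, then $\omega$ is constant on every component. For a component with $v$ vertices this has probability at most $(1-\sigma)^{v-1}\le(1-\sigma)^{v/2}$. The components are independent, so the outputs are equal with probability at most $N^{-20}$ by (1). By (U) there are at most $N^6$ such pairs of runs over all intervals.

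For (b) and (c), fix a starting position $a$. Call $t\ge a$ *fresh* if the accepting run uses a rule at $t$ that it does not use on $[a,t-1]$. Freshness does not depend on $\omega$. The guess at $t$ depends only on $u$, $a$ and the labels at earlier fresh positions. Given these labels, the guess at a fresh position is therefore wrong with probability at least $\sigma$.

Let $j\in\{K,H\}$ and suppose that there are at least $j$ fresh positions. By Chernoff's bound and (1), at least $\sigma j/2$ of the first $j$ are guessed wrongly, except with probability $N^{-20}$. Assume that this holds for all $a$ and both values of $j$.

A phase in which the run uses at least $H$ distinct rules would then have at least $M+1$ surprises, contradicting Lemma 2. This proves (b). By the same lemma, an inner phase contains the first $K$ fresh positions counted from its start. At least $k$ of them are surprises, which proves (c). The total failure probability is at most $N^{-14}+2N^{-19}\le N^{-13}$. □

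## 4 Locating the Hidden Run

We next select fragments that explain the phases of the sample. We do not try to recognize the genuine ones.

A *cell* is a triple $c=(f,B,\beta)$, where $f$ is an $H$-fragment, $B\subseteq I_f\times\Delta$ has at most $M$ elements, and $\beta\in\{\text{inner},\text{last}\}$. There are at most $2\cdot2^{2H^2}(N^2+1)^M\le 2^{3H^2}$ cells.

The cell *applies* to $u$ if $f(u)$ is defined and, placed on $I_f$, is a phase for $u$ of kind $\beta$ whose set of surprises is $B$. It *covers* a phase of $(u,w)$ if it applies to $u$, the phase has interval $I_f$, and $f(u)=w[I_f]$.

Let $app(c)$ be the number of indices $i$ such that $c$ applies to $u_i$. This number depends only on the inputs of the sample. The algorithm in Fig. 1 selects cells greedily.

```
fun COVER(S)
1: C := ∅
2: while some cell c covers more than app(c)/N^8 phases of S
         that are not covered by any cell of C
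3:    do C := C ∪ {c}
4: return C
```
**Fig. 1.** Selection of cells. Phases of different examples count separately.

**Lemma 4.** *The set $C=\mathrm{COVER}(S)$ satisfies $\sum_{c\in C}app(c)\le N^9m$. At most $m/N^4$ examples with generic input have a phase that is not covered by $C$.*

*Proof.* The sample has at most $Nm$ phases, and each selected cell covers more than $app(c)/N^8$ new ones. This gives the first bound.

By (b) and Lemma 1, every phase of an example with generic input is covered by some cell with a genuine fragment. At termination, such a cell $c$ covers at most $app(c)/N^8$ of the remaining phases. If a cell applies to $u$, then $B$ and $\beta$ are determined by $f$ and $u$. Hence the numbers $app(c)$ of the cells with genuine fragments sum to at most $N^4m$ by Lemma 1. □

A selected cell may fit the labels by accident, and so cover examples whose runs are unrelated. There are too many cells to exclude such accidents by a union bound. We show instead that no cell enjoys $r$ independent accidents.

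Fix the inputs $u_1,\dots,u_m$ and a cell $c=(f,B,\beta)$. Call an index $i$ *rich* for $c$ if $c$ applies to $u_i$ and the accepting run on $u_i$ uses at least $k$ distinct rules at the positions of $B$. In this case fix a set $E_i$ of exactly $k$ such rules. All of this is independent of $\omega$. We say that $i$ *agrees* with $c$ if $w_i[t]=b$ for all $(t,b)\in B$.

**Lemma 5.** *With probability at least $1-N^{-2}$ over a $\sigma$-random labelling, every cell $c$ has a set $P_c$ of at most $kr$ rules with the following property. At most $app(c)/N^{20}$ indices $i$ are rich for $c$, agree with $c$, and satisfy $E_i\cap P_c=\emptyset$.*

*Proof.* Fix $c$ with $app(c)>0$, the other case being trivial, and let $\eta=N^{-20}$. Let $Z$ count the $r$-tuples of rich and agreeing indices whose sets $E_i$ are pairwise disjoint. For a tuple of rich indices with disjoint sets, agreement prescribes the labels of $kr$ distinct rules. By (1),
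$$\mathbb E[Z]\le app(c)^r(1-\sigma)^{kr}\le(\eta^2\,app(c))^r .$$

Suppose that no suitable set $P_c$ exists. Then we can build such tuples one index at a time. The sets chosen so far contain at most $kr$ rules, so more than $\eta\,app(c)$ rich and agreeing indices avoid them. It follows that $Z>(\eta\,app(c))^r$. By Markov's inequality this has probability at most $\eta^r$. The sum over all cells is at most $2^{3H^2}N^{-20H^2}\le N^{-2}$. □

An *anchor* is a pair $(t,X)$ of a position and a set of rules. A run *passes* it if its rule at position $t$ belongs to $X$. Given the sets $P_c$, we assign to every cell a set $\Pi(c)$ of at most $s$ anchors:

- if $c$ is inner, $\Pi(c)$ contains the pairs $(t,\{e\})$ with $t$ a position of $B$ and $e\in P_c$;
- if $c$ is last and its interval ends at $t$, then $\Pi(c)=\{(t,fin)\}$.

Anchors serve only in the analysis. We call an example *tame* if its input is generic, all its phases are covered by $C$, and its accepting run passes an anchor of each cell of $C$ that covers one of its phases.

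**Lemma 6.** *For any fixed inputs, with probability at least $1-2N^{-2}$ over a $\sigma$-random labelling, the sets $P_c$ exist and all but $2m/N^4$ examples are tame.*

*Proof.* By Lemma 3 and Markov's inequality, at most $m/N^{11}$ inputs are not generic, except with probability $N^{-2}$. Assume this and the conclusion of Lemma 5. By Lemma 4, at most $m/N^4$ further examples have an uncovered phase.

Let $u_i$ be generic, and let $c\in C$ cover one of its phases. If $c$ is last, the accepting run passes its anchor. If $c$ is inner, then $i$ agrees with $c$, and $i$ is rich for $c$ by (c). So the run passes an anchor of $c$ unless $E_i\cap P_c=\emptyset$. By Lemmas 4 and 5, this exception concerns at most $N^{-20}\cdot N^9m$ examples in total. □

## 5 The Learning Algorithm

The hypothesis will choose an output of least cost. A word $w\in\Delta^{|u|}$ is a *candidate* for $u$ if every phase of $(u,w)$ is covered by $C$. Let $c_1,\dots,c_p$ be the least cells of $C$, in some fixed order, that cover its phases. Put $c_0=\ \vdash$ for a new symbol $\vdash$, and $c_{p+1}=c_{p+2}=c_p$. The *windows* of $(u,w)$ are the $p$ distinct quadruples
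$$W_j=(c_{j-1},c_j,c_{j+1},c_{j+2}),\qquad 1\le j\le p .$$
The *span* of a window is the union of the intervals of its cells.

A *feature* is a pair $(W,F)$, where $W$ is a quadruple of cells or symbols $\vdash$, and $F$ is a set of at most $s^2$ $4H$-fragments. It *holds* for $(u,w)$ if $W$ is a window of $(u,w)$ and every $f\in F$ has its interval inside the span of $W$ and satisfies $f(u)=w[I_f]$. Let $\Phi(u,w)$ be the 0/1 vector of the features that hold. Its dimension is at most
$$(2^{3H^2}+1)^4\,(2^{32H^2}+1)^{s^2}\ \le\ 2^{34H^2s^2}=:d .$$

Given a vector $\theta$, the *cost* of a candidate is $\theta\cdot\Phi(u,w)$. Let $h_{C,\theta}(u)$ be a candidate of least cost, if there is any candidate, with ties broken deterministically.

This function can be computed in time polynomial in $d$ and the size of $\theta$. Among the cells of $C$ that apply to $u$, keep the least one for each interval and value. By uniqueness of the factorization into phases, the candidates correspond to the sequences of kept cells whose intervals partition $[1,|u|]$. The contribution of a window to the cost depends only on $u$ and its four cells. So the minimum is found by dynamic programming over triples of consecutive cells.

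We say that $\theta$ *separates* an example $(u,w)$ if $w$ is a candidate of cost $0$ and all other candidates for $u$ have cost at least $1$.

**Lemma 7.** *Suppose that the sets $P_c$ exist. Then some vector $\theta^*$ with entries in $[-d,d]$ gives every candidate a cost in $[0,N]$ and separates all tame examples.*

*Proof.* Put $\Pi(\vdash)=\{(1,init)\}$. For anchors $\pi=(t,X)$ and $\pi'=(t',X')$, define
$$R_{\pi,\pi'}(u,w)=\sum_f\ [\,f(u)=w[I_f]\,],$$
where the bracket is $1$ if the equation holds and $0$ otherwise. The sum ranges over the genuine $4H$-fragments with interval $[t,t']$, first vertex in $X$ and last vertex in $X'$. By (U) and Lemma 1, at most one of them is defined on $u$. Hence $R_{\pi,\pi'}\in\{0,1\}$.

The *penalty* of a window with first entry $c$ and fourth entry $c'$ is
$$\prod_{\pi\in\Pi(c),\ \pi'\in\Pi(c')}\bigl(1-R_{\pi,\pi'}(u,w)\bigr)\ \in\{0,1\}.$$
The product has at most $s^2$ factors, and the intervals involved lie in the span of the window. Expanding it gives at most $d$ terms, each of which is a feature up to sign. So there is a vector $\theta^*$ with entries in $[-d,d]$ for which the cost of a candidate is the sum of the penalties of its windows. This is an integer in $[0,N]$.

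Consider a tame example and one of its windows. The accepting run passes an anchor of the first entry and an anchor of the fourth. Between them it stays within four phases, so it uses fewer than $4H$ distinct rules by (b). By Lemma 1 the penalty is $0$.

Conversely, let $u$ be generic and let $w$ be a candidate of cost $0$. Each window $W_j$ provides a run $\rho_j$ on a factor of $u$, whose output is the corresponding factor of $w$. This factor contains phase $j$, and also phase $j+1$ if $j<p$. The run $\rho_1$ starts in $init$ at position $1$. If $j+2\ge p$, then $\rho_j$ ends in $fin$ at position $|u|$.

If $j+2<p$, then $\rho_j$ and $\rho_{j+1}$ both traverse the inner phase $j+1$, with the same output. By Lemma 2 they use more than $K\ge k$ distinct rules there. By (a), they share a rule at some position $t_j$ of this phase. We follow $\rho_1$ up to $t_1$, then $\rho_2$ up to $t_2$, and so on, and finish with the first $\rho_j$ such that $j+2\ge p$. This is an accepting run on $u$ with output $w$. Hence $w=\tau(u)$. □

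The learner does not know $\theta^*$. It finds a substitute by the perceptron rule of Fig. 2.

```
fun LEARN(S)
1: C := COVER(S);  θ := 0
2: repeat at most d^5 times
3:    Err := { i | w_i is a candidate for u_i and h_{C,θ}(u_i) ≠ w_i }
4:    if #Err ≤ m/N^2 then exit the loop
5:    θ := θ + sum over i ∈ Err of ( Φ(u_i, h_{C,θ}(u_i)) − Φ(u_i, w_i) )
6: return h_{C,θ}
```
**Fig. 2.** The learning algorithm.

**Lemma 8.** *Suppose that a vector $\theta^*$ with entries in $[-d,d]$ gives all candidates a cost in $[0,N]$ and separates all but $2m/N^4$ examples. Then the returned hypothesis errs on at most $2m/N^2$ examples.*

*Proof.* Let $v$ be a vector added in line 5. We have $\|v\|\le m\sqrt d$, and $\theta\cdot v\le0$ because the hypothesis minimizes the cost. After $n$ updates, therefore, $\|\theta\|\le m\sqrt{nd}$.

A separated example in $Err$ contributes at least $1$ to $\theta^*\cdot v$, and any other example contributes at least $-N$. Since $N\ge5$,
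$$\theta^*\cdot v\ \ge\ \frac m{N^2}-\frac{2(N+1)m}{N^4}\ \ge\ \frac m{2N^2}.$$
The Cauchy-Schwarz inequality gives $nm/(2N^2)\le d^{3/2}\,m\sqrt{nd}$, so $n\le4N^4d^4<d^5$. Thus the loop is left in line 4. Errors outside $Err$ occur only on examples whose output is not a candidate, and there are at most $2m/N^4$ of these. □

## 6 Random Samples

So far the inputs were arbitrary but fixed. We now draw them independently from a distribution $D$. The *error* of a hypothesis $h$ is $\Pr_{u\sim D}[h(u)\ne\tau(u)]$, where an undefined value counts as wrong.

**Lemma 9.** *Let $m=d^2$ and fix any labelling. Except with probability $N^{-2}$ over the sample, every possible result of $\mathrm{LEARN}$ that errs on at most $2m/N^2$ examples has error at most $1/N$.*

*Proof.* A result is determined by a set of cells and an integer vector with entries bounded by $d^5m$ in absolute value. So there are at most $2^d(2d^7+1)^d$ possible results. By Hoeffding's inequality, a fixed hypothesis with error above $1/N$ errs on at most $2m/N^2$ examples with probability at most $e^{-m/(2N^2)}$. Since $d\ge N^{10}$, the product of these bounds is at most $N^{-2}$. □

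**Theorem 1.** *Functions defined by skeletons with $\sigma$-random labellings are learnable, under every input distribution that is fixed before the labelling, with time and data $2^{(\log N/\sigma)^{O(1)}}$.*

That is: take any skeleton within the bounds given by $N$, and any distribution $D$ on words of its domain of length at most $N$. Draw a $\sigma$-random labelling, and independently draw $d^2$ inputs from $D$. With probability at least $1-1/N$, algorithm LEARN returns a hypothesis that produces the entire correct output for a $1-1/N$ fraction of $D$. Learning and evaluation take time $d^{O(1)}$.

*Proof.* The inputs are independent of the labelling, so we may condition on them and apply Lemma 6. By Lemmas 7 and 8, the hypothesis errs on at most $2m/N^2$ examples, except with probability $2N^{-2}$. By Lemma 9, its error exceeds $1/N$ with probability at most $3N^{-2}\le1/N$.

Fragments, cells and features are enumerated exhaustively. Algorithm COVER performs at most $Nm$ rounds, and LEARN at most $d^5$. Finally, $\log_2d=34H^2s^2$ is polynomial in $\lambda/\sigma$. □

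The bound is quasi-polynomial even if $\sigma$ is as small as $1/(\log N)^{O(1)}$. We now extend it to arbitrary rational functions.

**Corollary 1.** *Let $1/\sigma\le N$. Theorem 1 also holds when the labels are words of any length and the examples are aligned, with an additional time polynomial in the size of the sample.*

*Proof.* The learner applies a uniformly random function $\chi$ from words to $[1,N^5]$ to the labels, drawing its values when they are needed.

Let $x,x'$ be independent copies of $\omega(e)$, so that $\Pr[x=x']\le1-\sigma$. The probability that $x\ne x'$ and $\chi(x)=\chi(x')$ has expectation at most $N^{-5}$ over $\chi$. By Markov's inequality it is at most $\sigma/2$ for all rules $e$, except with probability $2N^{-3}$. For such a $\chi$, no value of $\chi(\omega(e))$ has probability above $\sqrt{1-\sigma/2}\le1-\sigma/4$. We can thus apply Theorem 1 to $\chi\circ\omega$, with parameters $N^5$ and $\sigma/4$.

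Except with probability $N^{-3}$, the function $\chi$ is injective on the labels of the skeleton. Predictions are decoded with the labels seen in the sample. A correct prediction is decoded correctly unless its run uses a rule that no example uses. The weight of such inputs has expectation at most $N/m$, because $z(1-z)^m\le1/m$ on $[0,1]$. It therefore exceeds $N^{-3}$ with probability at most $N^4/m$. The errors sum to at most $1/N$, and so do the failure probabilities. □

Phases and cells are needed only because of short cycles.

**Proposition 1.** *In the setting of Theorem 1, suppose that the skeleton has no cycle shorter than $k=O(\log N/\sigma)$. Then time and data $N^{O(\log(\#\Sigma\cdot\#\Delta)/\sigma)}$ suffice.*

*Proof.* Take all of $\Delta^{|u|}$ as candidates. For each position $t$, let $J=[\max(1,t-k),t]$, and use the feature that records $t$, $u[J]$, $w[J]$ and whether $t=|u|$. Put $d=N^{10}(\#\Sigma\cdot\#\Delta)^{k+1}$. Costs are again minimized by dynamic programming.

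Give a feature weight $0$ in $\theta^*$ if some run on $u[J]$ has output $w[J]$, where the run must start in $init$ if $1\in J$ and end in $fin$ if $t=|u|$. Give it weight $1$ otherwise. Then $\tau(u)$ has cost $0$.

Let $u$ be generic and let $w$ have cost $0$. We show by induction on $t$ that some run from $init$ reads $u[1,t]$ and outputs $w[1,t]$. For $t\le k+1$ the feature provides this run. For larger $t$, the run obtained for $t-1$ overlaps the run of the feature on $k$ positions. These carry distinct rules, as there is no short cycle, so the two runs can be joined by (a). For $t=|u|$ the result is accepting, and hence $w=\tau(u)$.

Thus all examples with generic input are separated. We conclude by Lemma 3, Markov's inequality, and the proofs of Lemmas 8 and 9. □

## 7 Limits of the Result

We use two classical theorems.

**Theorem 2 (Barrington (1989) [2]).** *Every Boolean formula is computed by a sequence of polynomially many instructions, each of which selects a permutation of $[1,5]$ according to one variable. The product of the selected permutations is a 5-cycle if the formula is true, and the identity otherwise.*

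**Theorem 3 (Kearns and Valiant (1994) [11]).** *Inverting RSA reduces in probabilistic polynomial time to learning Boolean formulas in Valiant's model, whatever the representation of the hypotheses.*

So a quasi-polynomial learner for formulas would invert RSA in quasi-polynomial time.

**Theorem 4.** *Boolean formulas are learnable in quasi-polynomial time if error $1/N$ with confidence $1-1/N$ can be achieved in time quasi-polynomial in $N$ in any one of the following variants of our model:*

1. *Examples are not aligned, for deterministic transducers over a fixed alphabet whose labels are uniform among the binary words of length at most $2$.*
2. *Inputs are trees, relabelled by a deterministic bottom-up automaton with uniform labels in $[1,5]$ on its rules. This is a one-state top-down transducer with look-ahead.*
3. *The input distribution may depend on the labelling, for deterministic transducers with uniform labels in $[1,5]$.*
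4. *The parameter $\sigma$ may be as small as $1/N$.*

*Proof.* Let $g$ map $[1,n]$ to permutations of $[1,5]$. Let $val_g(i_1\dots i_l)$ be the image of $1$ after applying $g(i_1),\dots,g(i_l)$ in order. It suffices to learn $val_g$ for unknown $g$. Indeed, we can pad the program of Theorem 2 with identities so that it has a fixed length and reads the variables cyclically. We then use one letter for each instruction and each value of its variable.

For each variant we give a machine that depends on $g$, and an event about its labels whose probability is at least a positive constant. Conditioned on this event, the assumed learner fails with probability $O(1/N)$. Also under this event, an example can be computed from $i_1\dots i_l$, its value $val_g$, and labels that the reduction draws itself without knowing $g$. Conversely, the value can be read from a correct output. This gives the required learner.

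*Variant 1.* Assume that $n$ is a power of two, and let $\bar\imath$ be the binary code of $i$, of length $\log_2 n$. Replace each letter $i$ by the block $a_1\bar\imath\,b_1\cdots a_5\bar\imath\,b_5\,\#$, and append an end marker. The transducer starts in state $wait_1$ and works as follows.

- In state $wait_q$ it skips to the letter $a_q$.
- It reads $\bar\imath$ along a complete binary tree of states, shared by all $q$, and enters $hold_{g(i)}$.
- From $hold_\pi$ it reads $b_q$ and enters $done_{\pi(q)}$.
- From $done_q$ it skips to $\#$ and enters $wait_q$.
- From $wait_q$ it accepts on the end marker.

Only constantly many rules lie outside the tree. The event is that the five rules for the end marker output five prescribed distinct words, and that all other rules outside the tree output the empty word. The output then consists of the labels of the tree along $\bar\imath_1,\dots,\bar\imath_l$, followed by the word for $val_g$.

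*Variant 2.* Use the trees $root(t_l)$, where $t_0=nil$ and $t_j=cons(t_{j-1},i_j)$. The rules are $i\to hold_{g(i)}$, $nil\to1$, $cons(q,hold_\pi)\to\pi(q)$ and $root(q)\to accept$. The event is that the rules for $nil$ and $cons$ have label $1$, and that $root(q)$ has label $q$. The label of a leaf $i$ is independent of $g$, and the root shows $val_g$.

*Variant 3.* Use the states $[1,5]$, with initial state $1$, and letters $(i,j)$ for $j\le h$. Each letter $(i,j)$ acts as $g(i)$. Every state accepts on an end marker. The event is that the rule for the end marker in state $q$ has label $q$, and that every $i$ has a copy $(i,j)$ whose five rules all have label $1$. The second condition fails with probability at most $n(1-5^{-5})^h\le1/2$ for some $h=O(\log n)$. The distribution replaces each $i$ by its first such copy. The output is then $1^l$ followed by $val_g$.

*Variant 4.* Use the machine of variant 3 with $h=1$. Let each of its at most $5n+5$ rules take the label prescribed there with probability $1-\sigma$, and a fixed other label otherwise, where $\sigma=1/(10n+10)$. All rules take the prescribed labels with probability at least $1/2$. □

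**Conclusion and Future Work.** Perturbing the outputs of its rules makes any transducer with look-ahead learnable from aligned random examples in quasi-polynomial time, under every distribution fixed in advance. The exponent that we obtain is large, and we leave open how far it can be reduced in the presence of short cycles. It also remains open whether the learner can return a transducer. For trees, Theorem 4 indicates that a constant amount of randomness per rule is not enough, and it would be interesting to determine how much is needed.
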